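# LOCAL MINIMALITY OF AN EXTREMAL IS UNDECIDABLE FOR PLANAR POLYNOMIAL LAGRANGIANS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the fixed endpoint problem for a single integral with two unknown functions and a polynomial Lagrangian $L(t,x,v)$ with rational coefficients. We prove that no algorithm decides whether the extremal $x=0$ is a strong local minimum, even when $L$ is quartic in the velocity and the conditions of Legendre, Jacobi and Weierstrass hold strictly along the extremal. Weak and strong local minimality are also undecidable when $L$ is strictly convex and superlinear in the velocity and the strict Legendre condition fails at only one instant. In each case the question is $\Sigma^0_2$-complete on a one-parameter family of fixed degree. Hence no effective list of necessary conditions is sufficient, and no effective list of sufficient conditions covers all minima. The proof translates simultaneous Diophantine approximation into local minimality.

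## 1. Introduction.

Fix an interval $[a,b]$, endpoints $x_a,x_b\in\mathbb R^n$ and a Lagrangian $L(t,x,v)$. The basic problem of the calculus of variations is

$$(P)\qquad \text{minimize } J(x)=\int_a^b L\big(t,x(t),\dot x(t)\big)\,dt,\qquad x(a)=x_a,\quad x(b)=x_b .$$

An *arc* is an absolutely continuous map $[a,b]\to\mathbb R^n$. It is *feasible* if it has the given endpoints and its integral is defined, possibly as $+\infty$. A feasible Lipschitz arc $\tilde x$ is a *strong local minimum* if there is $\varepsilon>0$ such that $J(x)\ge J(\tilde x)$ for every feasible $x$ with $\sup|x-\tilde x|<\varepsilon$. It is a *weak local minimum* if this is required only when also $|\dot x-\dot{\tilde x}|<\varepsilon$ a.e. The minimum is *strict* if equality forces $x=\tilde x$.

The classical theory seeks conditions by which such minima can be recognized. We first recall how close it comes to that goal.

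1.1. *Conditions for a weak local minimum.* A tilde denotes evaluation along $(t,\tilde x(t),\dot{\tilde x}(t))$. For smooth $L$, a weak local minimum satisfies Euler's equation

$$(E)\qquad \tilde L_v(t)=\int_a^t\tilde L_x(s)\,ds+\text{const}\quad\text{a.e.},$$

and Legendre's condition $\tilde L_{vv}\ge0$. The strengthened form of the latter is

$$(L)'\qquad \tilde L_{vv}(t)\ge cI\quad\text{a.e., for some } c>0 .$$

Under $(L)'$ it is also necessary that no point of $(a,b)$ be conjugate to $a$. The strengthened Jacobi condition $(J)'$ excludes conjugate points from $(a,b]$. For these facts see [7], [22].

1.2. *Conditions for a strong local minimum.* Put

$$\mathcal E(t,x,v,u)=L(t,x,u)-L(t,x,v)-L_v(t,x,v)\cdot(u-v).$$

A strong local minimum satisfies the condition of Weierstrass,

$$(W)\qquad \mathcal E\big(t,\tilde x(t),\dot{\tilde x}(t),u\big)\ge0\quad\text{for almost all } t\text{ and all } u .$$

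Condition $(W)'$ asks for $\mathcal E(t,x,v,u)\ge0$ whenever $(x,v)$ is within a fixed distance of $(\tilde x(t),\dot{\tilde x}(t))$. The following theorem is classical for $C^1$ arcs (see [8]). Zeidan [22] proved it for Lipschitz arcs, and also allowed measurable dependence on $t$ under suitable uniformity assumptions.

THEOREM 1. *Let $L$ be $C^2$ and let the feasible Lipschitz arc $\tilde x$ satisfy $(E)$, $(L)'$ and $(J)'$. Then $\tilde x$ is a strict weak local minimum. It is a strict strong local minimum if $(W)'$ holds as well.*

Unlike the other hypotheses, $(W)'$ concerns points off the extremal, and it is not necessary. Bolza [4] showed, with the integrand $v^2-4xv^3+2tv^4$, that it cannot be replaced by strict inequality in $(W)$. He then found a fifth necessary condition [5], and Hahn [9] showed that the five conditions are still not sufficient. Later work includes the second order theories of [15] and [6], Ioffe's further necessary condition for a strong minimum [10], and the conditions of Agrachev and Motta for piecewise regular extremals [2]. None of these characterizes local minimality itself for general Lagrangians.

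1.3. *Decision problems.* The question whether the theory can be completed has a precise meaning when $L$ is a polynomial with rational coefficients: is there a procedure that decides, from the coefficients, whether $\tilde x=0$ is a local minimum? For a polynomial function on $\mathbb R^n$ the answer is yes, however degenerate the critical point, by Tarski's theorem [21]. The closest negative results known to us concern differential equations. Korda [12] proved that Lyapunov stability of an equilibrium of a polynomial vector field is undecidable, and asymptotic stability is treated in [12], [18]. We know of no earlier result of this kind for local minimality in $(P)$.

We show that the answer for $(P)$ is negative, already for $n=2$. The problem becomes undecidable if $(W)'$ is weakened to strict inequality in $(W)$. It also becomes undecidable if $(W)'$ and positivity of the second variation are retained but $\tilde L_{vv}$ may vanish at one instant.

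Our starting point is Lemma 1 of [22]. It shows that, under $(L)'$, condition $(W)'$ amounts to the maximum in the Hamiltonian being attained at a unique velocity that varies continuously near the extremal. When $(W)'$ fails there is room for a second cheap velocity, which escapes to infinity as the extremal is approached. We design this velocity so that a cheap return to the extremal, at a time close to $1/T$, is possible only when given numbers $f_1(T),\dots,f_m(T)$ are all close to integers. The Appendix shows that such approximation problems encode every $\Sigma^0_2$ set.

Three devices are borrowed. A cheap curve issuing from a singular point occurs in the examples of Ball and Mizel [3]. The use of sines to detect integers goes back at least to Richardson [17]. The storage of unknowns as digits of a single number is familiar from universal Diophantine equations [11].

## 2. Statement of the main result.

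From now on
$$[a,b]=[-1,1],\qquad n=2,\qquad x_a=x_b=0,\qquad \tilde x\equiv0 .$$

DEFINITION. A real polynomial $L(t,x,v)$ is of *type I* if it has degree four in $v$, it satisfies $L\ge-1$ for $|t|\le1$, every monomial of $L-|v|^2$ has degree at least four in $(x,v)$, and
$$L(t,0,v)=|v|^2 .$$
It is of *type II* if, for a positive even integer $\Gamma$,
$$L(t,x,v)=t^\Gamma|v|^2+|v|^{2\Gamma}+|x|^4L_1(t,x,v),$$
where the polynomial $L_1$ is convex and of degree at most two in $v$, and $|x|^4L_1\ge-1$ for $|t|\le1$.

In both cases $\tilde x$ satisfies $(E)$ and $J(\tilde x)=0$.

For type I the second variation is $2\int|\dot\eta|^2dt$ and $\mathcal E(t,0,0,u)=|u|^2$. Thus $(L)'$, $(J)'$ and the strict form of $(W)$ hold, with the same data as for a free particle.

A Lagrangian of type II is strictly convex and superlinear in $v$, so that $(W)'$ holds and Tonelli's existence theorem applies. Its Hessian $L_{vv}$ is positive definite unless both $t=0$ and $v=0$. Its second variation $2\int t^\Gamma|\dot\eta|^2dt$ is positive for every nonzero variation.

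A set $S\subset\mathbb N$ is $\Sigma^0_2$ if it has the form $\{k:\exists i\,\forall j\ \mathcal R(k,i,j)\}$ with $\mathcal R$ decidable.

THEOREM 2. *Let $S\subset\mathbb N$ be a $\Sigma^0_2$ set. There are polynomials $L^{\rm I}_k(t,x,v)$ and $L^{\rm II}_k(t,x,v)$ in $(k,t,x,v)$, with rational coefficients and of degree at most two in $k$, which for every $k\in\mathbb N$ are of types I and II respectively, and have the following properties.*

(a) *If $k\in S$, then $\tilde x$ is a strict strong local minimum for both.*

(b) *If $k\notin S$, then $\tilde x$ is not a strong local minimum for $L^{\rm I}_k$, even among Lipschitz arcs, and is not a weak local minimum for $L^{\rm II}_k$.*

There are $\Sigma^0_2$-complete sets, for instance the set of indices of Turing machines that halt on only finitely many inputs. Such a set is not computable from the halting problem, and neither it nor its complement is recursively enumerable [20]. Taking it for $S$ gives the following.

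COROLLARY. *The families in Theorem 2 can be chosen so that strong local minimality of $\tilde x$ for $L^{\rm I}_k$, and weak or strong local minimality for $L^{\rm II}_k$, are $\Sigma^0_2$-complete properties of $k$. None of them is decidable, even with an oracle for the halting problem. Neither the minimizing nor the non-minimizing cases can be recursively enumerated.*

Call a necessary condition *effective* if some procedure halts exactly when it is violated. Call a sufficient condition effective if some procedure halts exactly when it is satisfied. A recursively enumerable list of such procedures can be run in parallel. Therefore every such list of necessary conditions is passed by a non-minimizing member of each family, and every such list of sufficient conditions misses a minimizing member.

Theorem 2 rests on an analytic statement. For $r\in\mathbb R$ let $\|r\|$ be the distance from $r$ to the nearest integer. Let $m\ge1$, $d\ge0$ and $\ell\ge2$ be integers, and let $f_1,\dots,f_m\in\mathbb R[T,T^{-1}]$ contain no power of $T$ higher than $T^d$. Set

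$$\Phi(T)=T^{2\ell}\Big(\sum_{j=1}^m\|f_j(T)\|^2+\|f_m(T)\|^2\log T\Big).\tag{2.1}$$

THEOREM 3. *To these data one can associate explicit Lagrangians $L^{\rm I}$ and $L^{\rm II}$ of types I and II. For fixed $m,d,\ell$, their coefficients are polynomials over $\mathbb Q$, of degree at most two, in the coefficients of the $f_j$. Moreover:*

(a) *If $\Phi(T)\to\infty$ as the real variable $T$ tends to $\infty$, then $\tilde x$ is a strict strong local minimum for both.*

(b) *If $\liminf_{T\to\infty}\Phi(T)=0$, then $\tilde x$ is not a strong local minimum for $L^{\rm I}$, even among Lipschitz arcs, and is not a weak local minimum for $L^{\rm II}$.*

Theorem 2 follows at once from Theorem 3 and Lemma 2 of the Appendix.

REMARKS. (i) *The complexity is the largest possible for Lipschitz competitors.* A feasible Lipschitz arc is a limit in $W^{1,1}$ of feasible polygons with rational vertices, whose Lipschitz constants exceed its own by as little as we please. For a rational polynomial $L$, strong local minimality among Lipschitz arcs therefore says that, for some $i$, every such polygon with $\sup|x|<1/i$ satisfies $J(x)\ge J(0)$. This is a $\Sigma^0_2$ statement. The same applies to weak minimality. In this sense no criterion is logically simpler than the definition.

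(ii) *Degree four cannot be lowered.* Let $L$ be a polynomial of degree at most three in $v$, and let $\tilde x$ satisfy $(E)$, $(L)'$ and $(J)'$. Then $\tilde x$ is a strong local minimum if and only if the part $L_3$ that is cubic in $v$ vanishes identically.

Indeed, if $L_3\equiv0$, then $(L)'$ implies $(W)'$. Otherwise $L_3(t_0,x_0,e)<0$ for some $|t_0|<1$, some $e$, and some $x_0$ as small as we wish. Take a small feasible Lipschitz arc equal to $x_0$ near $t_0$. On a short interval about $t_0$ add a fine sawtooth, with velocity $2\lambda e$ for one third of the time and $-\lambda e$ for the rest. As the teeth shrink, the integral over this interval tends to $2\lambda^3\int L_3(t,x_0,e)\,dt+O(\lambda^2)$, which tends to $-\infty$ as $\lambda\to\infty$.

(iii) *The good properties of the two types cannot be combined.* A Lagrangian of type I that is convex in $v$ satisfies $(W)'$. So does one that is superlinear in $v$, uniformly for $|t|\le 1$ and small $x$: use $(L)'$ for small $u$, superlinearity for large $u$, and compactness in between. Theorem 1 then applies.

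(iv) Our Lagrangians depend on $t$ and have high degree in $(t,x)$. We do not settle the case $n=1$, or the case in which $(L)'$ and $(W)'$ hold and only $(J)'$ fails.

## 3. Proof of the result.

We prove Theorem 3, treating the two types together. Fix the exponents

$$h=d+2\ell+3,\qquad \kappa=2hm+4m+18,\qquad p=2\kappa+2\ell+8,$$

$$N=\begin{cases}1&\text{for type I},\\ 5p+1&\text{for type II},\end{cases}\qquad R=(8m+40)N,\qquad \Gamma=R+p+2\ell .$$

They depend only on $m,d,\ell$, and $p,R,\Gamma$ are even. The letter $C$ denotes positive constants that may depend on these numbers and on the $f_j$, but on nothing else.

3.1. *A phase function.* Put $f_0=0$, $c_j(t)=f_j(1/t)-f_{j-1}(1/t)$ and $\rho_j=j/(m+1)$. For $t>0$ and $\xi\in\mathbb R^2$ define

$$\rho=|\xi|^2,\qquad w=\rho^2(1-\rho)^2,\qquad \omega=w+t,\qquad \zeta=\xi_1+i\omega\xi_2,$$

$$\Theta(t,\rho)=\sum_{j=1}^m c_j(t)\Big(\frac\pi2+\arctan\frac{\rho-\rho_j}{t^h}\Big).$$

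For $\xi\ne0$ let
$$\varphi(t,\xi)=\arg\zeta-\Theta(t,\rho)\in\mathbb R/2\pi\mathbb Z .$$
The symbol $\nabla$ refers to $\xi$, and $\xi^\perp=(-\xi_2,\xi_1)$. Since $\xi^\perp\cdot\nabla\varphi=\omega\rho/|\zeta|^2>0$, the pair $(\rho,\varphi)$ is a smooth system of polar coordinates on the punctured plane for each $t>0$. In these coordinates

$$\xi_2^2=Y(t,\rho,\varphi):=\rho\,y(\omega,\varphi+\Theta),\qquad y(\omega,\theta):=\frac{\sin^2\theta}{\sin^2\theta+\omega^2\cos^2\theta}.$$

For $0<\omega\le1$ the last denominator lies between $\omega^2$ and $1$, and is at least $2\omega|\sin\theta\cos\theta|$. Hence

$$\sin^2\theta\le y\le\omega^{-2}\sin^2\theta,\qquad |y_\theta|\le1/\omega,\qquad |y_\omega|\le1/\omega .\tag{3.1}$$

Let $D_j=(\rho-\rho_j)^2+t^{2h}$ and $D=|\zeta|^2D_1\cdots D_m$. Then

$$D\nabla\varphi=\big(\xi_1\nabla(\omega\xi_2)-\omega\xi_2\nabla\xi_1\big)\prod_jD_j-2|\zeta|^2\,\xi\sum_jt^hc_j(t)\prod_{i\ne j}D_i .\tag{3.2}$$

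As $h>d$, the right side is a polynomial in $(t,\xi)$. It has degree at most $4m+15$ in $\xi$ and vanishes at $\xi=0$. Its coefficients are affine functions, over $\mathbb Q$, of those of the $f_j$.

For $0<t\le\frac12$ and $0<\rho\le1$ we have

$$\begin{gathered}t^{4m+16}D\ge t^\kappa\rho,\qquad \xi^\perp\cdot\nabla\varphi\ge t,\\ |\varphi_t|+t^{-1}|\xi\cdot\nabla\varphi|+|Y_t|+|Y_\varphi|\le Ct^{-\kappa}.\end{gathered}\tag{3.3}$$

The first line follows from $t\le\omega\le1$, $t^2\rho\le|\zeta|^2\le\rho$ and $D_j\ge t^{2h}$. For the second, note that $\arg\zeta$ is a function of $\arg\xi$ and $\omega$ whose derivative in $\omega$ is at most $1/(2\omega)$ in absolute value. Now use (3.1) and the bounds $|\Theta_t|\le Ct^{-d-1}$, $|\Theta_\rho|\le Ct^{-d-h}$.

3.2. *The Lagrangians.* For $u\in\mathbb R^2$ define the following polynomials in $(t,\xi,u)$:

$$\alpha=t^{4m+16}D\nabla\varphi\cdot u,\qquad \beta=2t^p(\rho-1)\,\xi\cdot u,\qquad Q=(1-\beta)^2+\alpha^2,$$

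$$U=w\,(\xi_2^2+t^{2\ell+2})-\tfrac18\,t^{p+2\ell-1}\rho^2 .$$

Substitute $\xi=x/t^N$ and $u=v/t^N$, and set

$$\begin{aligned}L^{\rm I}&=|v|^2Q+t^RU,\\ L^{\rm II}&=t^RwQ+t^\Gamma|v|^2+|v|^{2\Gamma}+t^RU.\end{aligned}\tag{3.4}$$

In either case we write $L=K+t^RU$, so that $K\ge0$.

For $t<0$ we have $U\ge0$, with strict inequality when $x\ne0$, because $p+2\ell-1$ is odd. For $0<t\le1$ we have

$$U\ge\tfrac12w\,(\xi_2^2+t^{2\ell+2})\quad\text{if } |1-\rho|\ge t/2,\tag{3.5}$$

since then $wt^{2\ell+2}\ge\frac14t^{2\ell+4}\rho^2$, and $p\ge5$. In the remaining region $\rho\le3/2$. Thus

$$t^RU\ge-t^{\Gamma-1}\qquad\text{for } 0<t\le1\text{ and all } x .\tag{3.6}$$

We check the types. Both $U$ and $wQ$ contain the factor $\rho^2$ and have degree at most $8m+40$ in $(\xi,u)$. So $t^RU$ and $t^RwQ$ are polynomials in $(t,x,v)$ divisible by $|x|^4$, and the second is convex and quadratic in $v$. When $N=1$, the functions $\alpha$ and $\beta$ are themselves polynomials in $(t,x,v)$, linear in $v$ and vanishing at $x=0$. Together with (3.6), this shows that (3.4) defines Lagrangians of types I and II. The assertion about their coefficients follows from (3.2).

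We shall need the inequality

$$w\,(|\alpha|+|\beta|)\le3w+Ct^{-R}K\qquad(0<t\le1,\ \rho\le1,\ v\in\mathbb R^2).\tag{3.7}$$

It is clear if $\lambda:=(\alpha^2+\beta^2)^{1/2}\le2$. If $\lambda>2$, then $Q\ge(\lambda-1)^2\ge\lambda/2$, so $|\alpha|+|\beta|\le3Q$. This suffices for type II. For type I, the forms $\alpha,\beta$ are linear in $v$ with bounded coefficients, since $|x|\le1$. Hence $\lambda>2$ forces $|v|\ge1/C$, and $t^RwQ\le Q\le CK$.

Along any arc, $\dot\xi=u-N\xi/t$. Therefore, almost everywhere on the set where $t>0$ and $\rho\ne0,1$,

$$(\rho-1)\dot\rho=\frac{\beta}{t^p}+\frac{2N\rho(1-\rho)}t,\qquad \dot\varphi=\frac{\alpha}{t^{4m+16}D}+\varphi_t-\frac Nt\,\xi\cdot\nabla\varphi .\tag{3.8}$$

The mechanism is now visible. An arc can gain only near the surface $\rho=1$, and by time $\tau$ it gains at most an amount of order $\tau^\Gamma$. It must then return to $x=0$. To do so cheaply it has to cross from $\rho=1$ to $\rho=0$ with $t$ and $\varphi$ almost constant. We next compute the price of such a crossing.

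3.3. *The cost of a crossing.* Put $\Psi(t,\rho,\varphi)=(1-\rho)\,w\,Y(t,\rho,\varphi)$.

LEMMA 1. (a) *For $0<t\le\frac12$,*
$$\int_0^1\Psi(t,\rho,0)\,d\rho\le Ct^{2\ell}\big(\Phi(1/t)+t\big).$$

(b) *For every $C_1>0$ there are $C_2,t_0>0$ with the following property. If $0<t<t_0$ and*
$$\int_{t/2}^{1-t/2}\Psi(t,\rho,\varphi)\,d\rho\le C_1t^{2\ell}$$
*for some $\varphi$, then $\Phi(1/t)\le C_2$.*

PROOF. Write $\mu=\rho(1-\rho)$, so that $\omega=\mu^2+t$ and $\Psi=\mu^3y(\omega,\varphi+\Theta)$. Let $\bar\Theta$ be the step function equal to $\pi f_j(1/t)$ on $I_j=(\rho_j,\rho_{j+1})$, for $0\le j\le m$. Since
$$\Big|\frac\pi2+\arctan\frac r{t^h}-\pi\mathbf 1_{\{r>0\}}\Big|\le\min\Big(\frac\pi2,\frac{t^h}{|r|}\Big),$$
we have $\int_0^1|\Theta-\bar\Theta|\,d\rho\le Ct^{h-d-1}$. By (3.1), replacing $\Theta$ by $\bar\Theta$ changes either integral in the lemma by at most $Ct^{h-d-2}=Ct^{2\ell+1}$. We make this replacement.

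For (a), the new integrand vanishes on $I_0$. On $I_j$ it is at most
$$\pi^2\|f_j(1/t)\|^2\mu^3\omega^{-2}\le\pi^2\|f_j(1/t)\|^2(\mu^2+t)^{-1/2}.$$
The integral of $(\mu^2+t)^{-1/2}$ over $I_j$ is bounded for $0<j<m$, and is at most $C\log(1/t)$ for $j=m$. This proves (a).

For (b), allow the constants to depend on $C_1$, and put $s_j=|\sin(\varphi+\pi f_j(1/t))|$. Integrating over the middle third of $I_j$ and using (3.1), we obtain
$$s_j\le Ct^\ell\qquad(0\le j\le m).$$
Since $\ell\ge2$, it follows that $s_j\le t\le\omega$ for small $t$. Thus $y\ge s_j^2/(2\omega^2)$ on $I_j$. For $\sqrt t\le\rho\le1-\sqrt t$ we have $\omega\le5\mu^2$, so there the integrand is at least $s_j^2/(50\mu)$. Integration over $[\sqrt t,\rho_1]$ and $[\rho_m,1-\sqrt t]$ gives
$$(s_0^2+s_m^2)\log(1/t)\le Ct^{2\ell}.$$
Finally $2\|f_j(1/t)\|\le|\sin\pi f_j(1/t)|\le s_0+s_j$, and (b) follows. ∎

3.4. *Proof of Theorem 3(a).* Let $x\not\equiv0$ be a feasible arc with $\sup|x|<\varepsilon$ and $J(x)\le0$. We show that this is impossible for small $\varepsilon$.

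There is a time $t\in(0,1]$ with $\rho(t)\ge1-t/2$. Otherwise (3.5), and the sign of $U$ for $t<0$, would give $J(x)>0$. Let $\tau$ be the last such time. As $\rho(1)=0$, we have $\tau<1$ and $\rho(\tau)=1-\tau/2$. In particular

$$\tau^{2N}\le2\varepsilon^2,\tag{3.9}$$

so $\tau$ is small. By (3.6), $\int_{-1}^\tau L\,dt\ge-\tau^\Gamma$. Hence $\int_\tau^1L\,dt\le\tau^\Gamma$, and (3.5) applies throughout $[\tau,1]$.

Let $\sigma$ be the first time after $\tau$ at which $\rho=\tau/2$, and put $I=[\tau,\sigma]$. On $I$ we have $\tau/2\le\rho\le1-\tau/2$, and so $w\ge\tau^2/16$. Since $t^{-R}\le\tau^{-R}$ there,

$$\int_I\Big(t^{-R}K+\tfrac12w\,\xi_2^2+\tfrac12\tau^{2\ell+2}w\Big)dt\le\tau^{p+2\ell}.\tag{3.10}$$

It follows that

$$\int_Iw\,dt\le2\tau^{p-2},\qquad \sigma-\tau\le32\,\tau^{p-4}.\tag{3.11}$$

Thus $\sigma\le2\tau\le\frac12$ when $\varepsilon$ is small, and (3.3) is available on $I$.

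From (3.7), (3.10) and (3.11) we get $\int_Iw|\alpha|\,dt\le C\tau^{p-2}$, whence $\int_I|\alpha|\,dt\le C\tau^{p-4}$. The second equation in (3.8), with (3.3), now gives
$$\int_I|\dot\varphi|\,dt\le C\tau^{p-\kappa-5}.$$
Let $\varphi_0$ be the value of $\varphi$ at time $\tau$, and put $Y_0(\rho)=Y(\tau,\rho,\varphi_0)$. Another use of (3.3) yields

$$|\xi_2(t)^2-Y_0(\rho(t))|\le C\tau^{p-2\kappa-5}=C\tau^{2\ell+3}\qquad(t\in I).\tag{3.12}$$

The function $\rho(\cdot)$ is absolutely continuous on $I$, so the substitution rule applies whether or not it is monotone. We use the first equation in (3.8), then (3.7) with $0\le Y_0\le1$, and then (3.10)–(3.12):

$$\begin{aligned}\int_{\tau/2}^{1-\tau/2}\Psi(\tau,\rho,\varphi_0)\,d\rho&=\int_IwY_0\Big(\frac\beta{t^p}+\frac{2N\rho(1-\rho)}t\Big)dt\\&\le C\tau^{-p}\int_I\big(wY_0+t^{-R}K\big)dt\\&\le C\tau^{-p}\big(\tau^{p+2\ell}+\tau^{2\ell+3}\tau^{p-2}\big)\le C\tau^{2\ell}.\end{aligned}$$

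By Lemma 1(b), $\Phi(1/\tau)\le C_2$, where $C_2$ is independent of $x$ and $\varepsilon$. For small $\varepsilon$ this contradicts (3.9) and the hypothesis $\Phi(T)\to\infty$. Hence $\tilde x$ is a strict strong local minimum among all feasible arcs. ∎

3.5. *Proof of Theorem 3(b).* Let $\tau\to0$ along a sequence on which $\Phi(1/\tau)\to0$. Put
$$\delta=\tau^{\Gamma+1}\ \text{ for type I},\qquad \delta=\tau^{p+2\ell+1}\ \text{ for type II}.$$
We construct a Lipschitz arc that vanishes outside $[0,2\tau]$ and has $J<0$. In this construction the *cost* of a piece is the integral of $L$ over it, with the terms $t^\Gamma|v|^2+|v|^{2\Gamma}$ of type II omitted. They are restored at the end.

For $t>0$ and $\rho\ne0,1$, the linear forms $\alpha$ and $\beta$ in $v$ are independent. Let $X(t,x)$ be the unique velocity for which $\alpha=0$ and $\beta=1$. It is smooth on this set, and $Q=0$ at $v=X$.

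*The crossing.* Start at time $\tau$ from the point with $\rho=1-\delta$ and $\varphi=0$. Write this point as $\xi=\sqrt{1-\delta}\,e$ with $|e|=1$. Follow $\dot x=X(t,x)$ until the time $\sigma$ at which $\rho=\delta^2$. By (3.8),
$$-\dot\rho\ge\frac1{t^p(1-\rho)} .$$
Thus $\sigma$ exists and $\sigma-\tau\le(2\tau)^p$. Since $\alpha=0$, (3.3) and (3.8) give $|\varphi|\le C\tau^{p-\kappa}$, and then
$$\xi_2^2\le Y(\tau,\rho,0)+C\tau^{p-2\kappa}.$$
Taking $\rho$ as the variable of integration and applying Lemma 1(a), we find that the cost is

$$\int_\tau^\sigma t^RU\,dt\le C\tau^{R+p}\Big(\int_0^1\Psi(\tau,\rho,0)\,d\rho+\tau^{2\ell+2}\Big)\le C\tau^\Gamma\big(\Phi(1/\tau)+\tau\big).\tag{3.13}$$

The right side is $o(\tau^\Gamma)$.

*The gain for type II.* On $[0,\tau-\delta]$ take $x(t)=t^Ne$. Here $\rho=1$ and $w=0$, so the cost is

$$-\frac{(\tau-\delta)^\Gamma}{8\Gamma}=-\frac{\tau^\Gamma}{8\Gamma}+o(\tau^\Gamma).\tag{3.14}$$

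*The gain for type I.* On $[\delta,\tau-\delta]$ let $\bar x$ be the smooth arc with
$$\rho\equiv1+\delta,\qquad\alpha\equiv0,\qquad\xi(\tau-\delta)=\sqrt{1+\delta}\,e .$$
It is obtained by solving the second equation of (3.8) backwards on a circle. The first equation gives $\beta=2t^{p-1}\delta(1+\delta)\in(0,1)$, and therefore $\dot{\bar x}=\beta X$. Along $\bar x$ we have $t^RU\le C\delta^2-\frac18t^{\Gamma-1}$.

The term $K=|v|^2Q$ vanishes at both $v=0$ and $v=X$, so it can be removed by the usual chattering construction. Keeping $\tau$ fixed, divide $[\delta,\tau-\delta]$ into $\nu$ equal parts. On the part that starts at $t_i$, use the velocity $X(t_i,\bar x(t_i))$ for the fraction $\beta(t_i)$ of the time, and the velocity $0$ for the rest. Add to both a constant vector, of size $O(1/\nu)$, so that the new arc meets $\bar x$ at every division point.

As $\nu\to\infty$, these arcs converge uniformly to $\bar x$ and their velocities stay bounded. By uniform continuity, $\int K\,dt\to0$ and $\int t^RU\,dt$ tends to its value on $\bar x$. Choose $\nu$ so that both errors, and the uniform distance to $\bar x$, are less than $\delta$.

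On $[0,\delta]$ keep $\xi$ constant. Then $x$ and $\dot x$ are bounded, and this costs $O(\delta)$. The total cost on $[0,\tau-\delta]$ is again at most $-\tau^\Gamma/(8\Gamma)+o(\tau^\Gamma)$.

*The joins.* On $[\tau-\delta,\tau]$ interpolate $\xi$ linearly between the values already chosen. On $[\sigma,\sigma+\delta]$ bring $\xi$ linearly to $0$. Set $x=0$ for $t\le0$ and for $t\ge\sigma+\delta$. On both joins $|\xi|,|\dot\xi|\le2$. Thus $|u|\le C/\tau$, and $Q$ and $U$ are bounded. The cost is $O(\delta)$ for type I and $O(\tau^R\delta)$ for type II. In each case this is $O(\tau^{\Gamma+1})$.

We have obtained a feasible Lipschitz arc with $\sup|x|\le C\tau$ and total cost at most $-\tau^\Gamma/(8\Gamma)+o(\tau^\Gamma)$. This proves (b) for type I.

*The velocities for type II.* On the crossing write $u=\lambda_1\xi+\lambda_2\xi^\perp$. The equation $\beta=1$ gives
$$|\lambda_1|=\frac1{2t^p\rho(1-\rho)}\le\tau^{-p}\delta^{-2}.$$
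The equation $\alpha=0$, with (3.3), gives $|\lambda_2|\le C\tau^{-\kappa}|\lambda_1|$. Hence
$$|u|\le C\tau^{-\kappa-3p-4\ell-2}\le C\tau^{-5p}.$$
As $N=5p+1$, we get $|\dot x|=t^N|u|\le C\tau$. The same bound is immediate on the other pieces. The omitted terms therefore contribute at most $C(\tau^{\Gamma+3}+\tau^{2\Gamma+1})=o(\tau^\Gamma)$. So $J(x)<0$, while $x$ and $\dot x$ tend uniformly to zero. This completes the proof of Theorem 3. ∎

## 4. Appendix.

Here we supply the arithmetic needed to pass from Theorem 3 to Theorem 2.

LEMMA 2. *Let $S\subset\mathbb N$ be a $\Sigma^0_2$ set. There are $f_1,\dots,f_m\in\mathbb Q[k,T,T^{-1}]$, affine in $k$, for which the function (2.1) with $\ell=7$ satisfies*
$$\lim_{T\to\infty}\Phi(T)=\infty\ \text{ if } k\in S,\qquad \liminf_{T\to\infty}\Phi(T)=0\ \text{ if } k\in\mathbb N\setminus S .$$

We use two published results.

(M) (Matiyasevich [14].) Every recursively enumerable set of tuples of natural numbers has a single-fold exponential Diophantine representation. That is, there is an equation between expressions built from variables and natural numbers by addition, multiplication and exponentiation, whose auxiliary variables have exactly one solution in natural numbers when the tuple belongs to the set, and none otherwise.

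(AM) (Adleman and Manders [1]; see also [13].) The relation $b_3=b_1^{b_2}$ between natural numbers has a polynomial Diophantine definition with short witnesses. That is, when the relation holds, the auxiliary unknowns can be chosen with a number of digits bounded by a fixed polynomial in the number of digits of $b_1,b_2,b_3$.

REMARK. The use of (M) to count solutions follows Smoryński [19]. The logarithm in (2.1) compensates for the non-uniqueness of the witnesses in (AM). It makes the proof independent of the single-fold polynomial representations recently announced in [16].

PROOF OF LEMMA 2. *Step 1: a system of quadratic forms.* We claim that there are $\nu\ge4$ and a finite set of quadratic forms $q(a_1,\dots,a_\nu)$, with integer symmetric matrices, such that the system

$$a_1=1,\qquad a_2=k,\qquad a_3=B,\qquad q(a)=0\ \text{ for each } q\tag{4.1}$$

has the following properties.

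(i) If $k\in S$, there is $c>0$ such that $|a_4|\ge cB$ for every integer solution with $B\ge1$.

(ii) If $k\notin S$, then for each positive integer $M$ there is a sequence of integer solutions with
$$M\mid B,\qquad B\to\infty,\qquad \max_i|a_i|\le B,\qquad (a_4/B)^2\log B\to0 .$$

Write $S=\{k:\exists i\,\forall j\ \mathcal R(k,i,j)\}$. Consider the pairs $(k,r)$ such that, for every $i\le r$, some $j$ violates $\mathcal R(k,i,j)$. They form a recursively enumerable set, whose section at $k$ is finite exactly when $k\in S$.

Apply (M) to this set, regard $r$ as an unknown, and give a name to the value of every subexpression. We obtain a system in $k$ and natural unknowns $b_1,\dots,b_g$, each equation of which is polynomial or a single exponentiation. It has finitely many solutions exactly when $k\in S$. Adjoin an unknown $y$ and the equation $y=2+k+\sum b_i$.

Replace each exponentiation by its definition from (AM). Express the natural unknowns as sums of four squares, and name all intermediate sums and products. The result is a system of equations of degree at most two in $k$ and integer unknowns. If $k\in S$, then $y$ takes only finitely many values on its solutions, all positive. If $k\notin S$, there are solutions with $y\to\infty$ in which all unknowns are bounded in absolute value by an integer $H$ with
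$$y\le H\le\exp\big(C(\log y)^C\big).$$

Rename $k$ as $a_2$. Adjoin new unknowns $a_3,a_4$ and the equation $a_4y=a_3$. Homogenize every equation to degree two by means of $a_1$, and multiply it by $2$. Property (i) holds because $a_4=B/y$. For (ii) take $a_4=MH$ and $B=MHy$. Then $(a_4/B)^2\log B=y^{-2}\log B\to0$.

*Step 2: the functions $f_j$.* Set
$$A=10\cdot2^\nu,\qquad e_i=10A+10\cdot2^i\quad(1\le i\le\nu),$$
$$M=(22A+1)!,\qquad g_j(T)=\frac{T^{j+1}}{j+1}\quad(0\le j\le22A).$$
Thus $10A+20\le e_i\le11A$, and $g_j(B)$ is an integer whenever $M\mid B$. The list $f_1,\dots,f_m$ consists of the following functions.

(F1) The function $T/M$.

(F2) The functions $g_j$ with $0\le j\le15A$, omitting every $j$ that satisfies $e_i-8\le j\le e_i-1$ for some $i$.

(F3) The functions $g_{e_1-5}-T^{-5}$, $\ g_{e_2-5}-kT^{-5}$ and $g_{e_3-5}-T^{-4}$.

(F4) For each form $q=\sum_{i,i'}\gamma_{ii'}a_ia_{i'}$ in (4.1), the two functions
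$$F=2\sum_{i\le i'}\gamma_{ii'}\,g_{e_i+e_{i'}-5},\qquad F^*=2\sum_{i\le i'}\gamma_{ii'}\,g_{e_i+e_{i'}-4}.$$

(F5) As the last function, $f_m=g_{e_4-8}$.

We may take $d=22A+1$, independently of $k$.

*Step 3: expansions.* In what follows $\equiv$ denotes congruence modulo $1$, and implied constants may depend on $k$. Let $T=B+z$, where $B$ is a large multiple of $M$ and $|z|\le B^{-10A}$. For a given form $q$ put $G=F'$, so that $(F^*)'(T)=TG(T)$. Taylor's formula gives

$$g_j(T)\equiv B^jz+O(B^{-5A})\qquad(j\le15A),\tag{4.2}$$

$$F(T)\equiv G(B)z+\tfrac12G'(B)z^2+O(B^{-8A}),\tag{4.3}$$

$$F^*(T)-BF(T)\equiv\int_B^T(s-B)G(s)\,ds=\tfrac12G(B)z^2+O(B^{-8A}).\tag{4.4}$$

For $a\in\mathbb Z^\nu$ put $Z(s)=\sum_ia_is^{-e_i}$. The sum $e_i+e_{i'}$ determines the unordered pair $i,i'$, and all these sums are multiples of $10$. Consequently

$$\tfrac12G(s)Z(s)^2=\Pi(s)+q(a)s^{-5}+\Lambda(s),\tag{4.5}$$

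where $\Pi\in\mathbb Z[s]$, and $\Lambda$ contains only powers $s^{-j}$ with $j\ge15$, with coefficients $O(|a|^2)$.

Suppose now that

$$a_i=O(B^2)\quad(1\le i\le\nu),\qquad z=Z(B)+O(B^{-15A}).\tag{4.6}$$

Then $G(B)(z^2-Z(B)^2)=O(B^{-3A})$. From (4.2), (4.4) and (4.5) we obtain

$$\begin{aligned}g_{e_i-5}(T)&\equiv a_iB^{-5}+O(B^{-13}),\\ F^*(T)-BF(T)&\equiv q(a)B^{-5}+O(B^{-11}),\\ f_m(T)&\equiv a_4B^{-8}+O(B^{-16}).\end{aligned}\tag{4.7}$$

*Step 4: if $\Phi$ does not tend to infinity, then $k\notin S$.* Let $\Phi$ be bounded along a sequence $T\to\infty$. Along it, $\|f_j(T)\|=O(T^{-7})$ for every $j$. By (F1), $T=B+z$ with $M\mid B$ and $z=O(B^{-7})$.

Suppose that $1\le j\le10A$ and $z=O(B^{-6-j})$. Then
$$g_j(T)-g_j(B)=B^jz\,(1+o(1))$$
tends to zero. Its absolute value is therefore $\|g_j(T)\|$, which is $O(B^{-7})$ by (F2). Hence $z=O(B^{-7-j})$. By induction $|z|\le B^{-10A}$ for large $B$, and Step 3 applies. In particular, (4.2) shows that

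$$\|B^jz\|=O(B^{-7})\quad\text{for every } j\text{ occurring in (F2)}.\tag{4.8}$$

We now read off the unknowns. Put $e_0=0$ and $z_0=z$. Suppose that integers $a_1,\dots,a_i$ have been found with
$$z_i:=z-\sum_{l\le i}a_lB^{-e_l}=O(B^{-7-e_i}).$$
For $j\ge e_i$ we have $B^jz_i\equiv B^jz$. If $j>e_i$ occurs in (F2) and $B^{j-1}z_i=O(B^{-7})$, then $B^jz_i\to0$, and (4.8) gives $B^jz_i=O(B^{-7})$.

When $i<\nu$, this step can be repeated up to $j=e_{i+1}-9$. It yields $B^{e_{i+1}}z_i=O(B^2)$. Let $a_{i+1}$ be the nearest integer to this number. Then (4.8), with $j=e_{i+1}$, gives $z_{i+1}=O(B^{-7-e_{i+1}})$. When $i=\nu$, the step can be repeated up to $j=15A$. We have thus found integers satisfying (4.6), and (4.7) holds.

By (F3) and (4.7), each of the numbers
$$(a_1-1)B^{-5},\qquad(a_2-k)B^{-5},\qquad(a_3-B)B^{-5}$$
is within $O(B^{-7})$ of an integer. Each is also $O(B^{-3})$, so that integer is zero. It follows that $a_1=1$, $a_2=k$ and $a_3=B$ for large $B$.

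By (F4), $\|F^*(T)-BF(T)\|=O(B^{-6})$. Since $q(a)B^{-5}=O(B^{-1})$, the second line of (4.7) gives $q(a)=O(B^{-1})$. The integer $q(a)$ is therefore zero for large $B$, and $a$ solves (4.1).

Finally, $T^{14}\|f_m(T)\|^2\log T$ is bounded. The last line of (4.7) then gives $a_4/B\to0$. By (i), $k\notin S$.

*Step 5: if $k\notin S$, then $\liminf\Phi=0$.* Take the solutions given by (ii), and set
$$T=B+z,\qquad z=Z(B)+Z(B)Z'(B).$$
Then $|z|\le B^{-10A}$ for large $B$, and $z=Z(B)+O(B^{-20A})$. In particular (4.6) holds.

The function (F1) is within $B^{-10A}$ of an integer. If $j$ occurs in (F2), each term $a_iB^{j-e_i}$ is either an integer or at most $B^{-8}$ in absolute value. So $\|g_j(T)\|=O(B^{-8})$ by (4.2). By (4.7), the functions (F3) are within $O(B^{-13})$ of integers.

For (F4), note that $GZ\in\mathbb Z[s]$, since every exponent of $G$ exceeds $11A$. Substituting $z$ in (4.3), and using (4.5) with $q(a)=0$, we find
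$$F(T)\equiv\big(\tfrac12GZ^2\big)'(B)+O(B^{-8A})\equiv\Lambda'(B)+O(B^{-8A})=O(B^{-14}).$$
Then (4.7) gives $\|F^*(T)\|\le B\|F(T)\|+O(B^{-11})=O(B^{-11})$.

Combining these estimates with the last line of (4.7), we obtain
$$\Phi(T)\le C\big(B^{-2}+(a_4/B)^2\log B\big)\longrightarrow0 .$$
This proves Lemma 2, and with it Theorem 2. ∎

## 5. Example.

Theorem 3 has consequences that involve no logic. For a real parameter $s$ take
$$m=3,\qquad d=1,\qquad\ell=2,\qquad f_1(T)=T,\qquad f_2(T)=sT,\qquad f_3(T)=0 .$$
Formula (3.4) gives Lagrangians $L^{\rm I}_s$ and $L^{\rm II}_s$. They are polynomials in $(s,t,x,v)$ with rational coefficients, quadratic in $s$, and
$$\Phi(T)=T^4\big(\|T\|^2+\|sT\|^2\big).$$

Let $B$ run through the positive integers. Suppose first that $B^2\|sB\|\to\infty$. If $B$ is the integer nearest to $T$, then $\|sB\|\le\|sT\|+|s|\,\|T\|$, and so $\Phi(T)\to\infty$. Hence $\tilde x$ is a strict strong local minimum for both Lagrangians. This is the case for almost every $s$, by the Borel–Cantelli lemma, and for every algebraic irrational $s$, by Roth's theorem.

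Suppose next that $\liminf B^2\|sB\|=0$. Taking $T=B$ shows that $\liminf\Phi=0$. Hence $\tilde x$ is not a strong local minimum for $L^{\rm I}_s$, and not a weak local minimum for $L^{\rm II}_s$. This is the case for every rational $s$ and every Liouville number, and so for a residual set of parameters.

Thus $\tilde x$ is a strong local minimum for $L^{\rm I}_s$ when $s=\sqrt2$, but for no rational $s$, although the second variation and the excess function along $\tilde x$ do not depend on $s$. The set of minimizing parameters has full measure and is of the first category. It is dense and has dense complement, whereas a finite Boolean combination of open sets has nowhere dense boundary. Consequently no finite combination of equations and inequalities between continuous functions of the coefficients, computable or not, characterizes strong local minimality in the first family, or weak or strong local minimality in the second.

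## REFERENCES

1. L. Adleman and K. Manders, *Diophantine complexity*, Proc. 17th IEEE Symposium on Foundations of Computer Science, 1976, 81–88.

2. A. A. Agrachev and M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, preprint, arXiv:2607.10434.

3. J. M. Ball and V. J. Mizel, *One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation*, Arch. Rational Mech. Anal. **90**(1985), 325–388.

4. O. Bolza, *Some instructive examples in the calculus of variations*, Bull. Amer. Math. Soc. **9**(1902), 1–10.

5. ———, *A fifth necessary condition for a strong extremum of the integral $\int_{x_0}^{x_1}F(x,y,y')\,dx$*, Trans. Amer. Math. Soc. **7**(1906), 314–324.

6. J. F. Bonnans, X. Dupuis and L. Pfeiffer, *Second-order sufficient conditions for strong solutions to optimal control problems*, ESAIM Control Optim. Calc. Var. **20**(2014), 704–724.

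7. L. Cesari, *Optimization—theory and applications*. Springer-Verlag, New York, 1983.

8. F. H. Clarke and V. Zeidan, *Sufficiency and the Jacobi condition in the calculus of variations*, Can. J. Math. **38**(1986), 1199–1209.

9. H. Hahn, *Über Bolzas fünfte notwendige Bedingung in der Variationsrechnung*, Monatsh. Math. Phys. **20**(1909), 279–284.

10. A. D. Ioffe, *Towards the theory of strong minimum in calculus of variations and optimal control: a view from variational analysis*, Calc. Var. Partial Differential Equations **59**(2020), article 83.

11. J. P. Jones, *Universal Diophantine equation*, J. Symbolic Logic **47**(1982), 549–571.

12. M. Korda, *Lyapunov stability of polynomial vector fields is undecidable*, preprint, arXiv:2609.22058.

13. H. Lipmaa, *On Diophantine complexity and statistical zero-knowledge arguments*, ASIACRYPT 2003, Lecture Notes in Comput. Sci. **2894**, Springer, 2003, 398–415.

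14. Yu. V. Matiyasevich, *Existence of noneffectivizable estimates in the theory of exponential Diophantine equations*, Zap. Nauchn. Sem. LOMI **40**(1974), 77–93; English translation, J. Soviet Math. **8**(1977), 299–311.

15. A. A. Milyutin and N. P. Osmolovskii, *Calculus of variations and optimal control*. Amer. Math. Soc., Providence, 1998.

16. OpenAI, *Single-fold Diophantine representations*, preprint, 2026, github.com/openai/math.

17. D. Richardson, *Some undecidable problems involving elementary functions of a real variable*, J. Symbolic Logic **33**(1968), 514–520.

18. I. O. Shevchenko, J. Liu and X. Liu, *Global asymptotic stability of homogeneous polynomial vector fields is undecidable*, preprint, arXiv:2610.12434.

19. C. Smoryński, *A note on the number of zeros of polynomials and exponential polynomials*, J. Symbolic Logic **42**(1977), 99–106.

20. R. I. Soare, *Recursively enumerable sets and degrees*. Springer-Verlag, Berlin, 1987.

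21. A. Tarski, *A decision method for elementary algebra and geometry*. University of California Press, Berkeley, 1951.

22. V. Zeidan, *Local minimality of a Lipschitz extremal*, Can. J. Math. **44**(1992), 436–448.
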